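\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm,cite}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\setR}{\mathcal{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\MVES}{\mathsf{MVES}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}

\title{Identifiability of Simplex Volume Minimization without Pure Pixels:\\
A Short Proof by Gram--Schmidt Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum volume enclosing simplex (MVES) is a standard estimator of the
endmembers in blind hyperspectral unmixing. Lin, Ma, Li, Chi and Ambikapathi
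proved that it recovers $N\geq 3$ endmembers exactly and uniquely from
noiseless data whenever the uniform pixel purity level exceeds $1/\sqrt{N-1}$.
The shortest existing proof that we know combines cone duality with Hadamard's
inequality, and it needs a separate geometric argument to exclude ties.
This paper gives a proof in which optimality and uniqueness come from a single
calculation: we orthogonalize the vertices of a competing simplex, starting
from a wrong vertex, and slightly lengthen the first vector. The only other
ingredients are a completed square and the arithmetic-geometric mean
inequality. The same calculation bounds from below the excess volume caused by
a wrong vertex.
\end{abstract}

\section{Introduction}

Blind hyperspectral unmixing (HU) seeks the spectra of the materials in a
scene, called endmembers, from pixels that are unknown mixtures of
them~\cite{Ma14}. Under the linear mixing model the pixels lie in the simplex
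spanned by the endmembers. Craig~\cite{Craig94} proposed to estimate this
simplex by the minimum volume enclosing simplex (MVES) of the data. The
estimate is exact if every endmember appears as a pure pixel~\cite{Chan09}.

Lin, Ma, Li, Chi and Ambikapathi~\cite{Lin15} showed that pure pixels are not
needed. Their main theorem states that MVES identifies $N \geq 3$ endmembers as
soon as the uniform pixel purity level $\gamma$ exceeds $1/\sqrt{N-1}$. Their
proof quotes the extremal property of the regular simplex among simplices
containing a ball, and obtains uniqueness by studying the points where an
optimal simplex touches that ball. In parallel, Fu, Ma, Huang and
Sidiropoulos~\cite{Fu15} gave a much shorter argument, based on dual cones and
Hadamard's inequality, under a version of the sufficiently scattered condition
of~\cite{Huang14}. That argument has become the standard one; see
\cite{Fu18,Leplat20,Qi26} for adaptations. The sufficiently scattered condition
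has a clause that rules out ties by assumption. To deduce the theorem
of~\cite{Lin15}, one must therefore also show that $\gamma>1/\sqrt{N-1}$
implies this clause, as is done in~\cite{Fu16,Barbarino25}. Related criteria
have been analyzed through John's ellipsoid theorem~\cite{Lin18} and through
polarity~\cite{Abdolali24}.

This paper contributes a simpler proof of the theorem of~\cite{Lin15}, with the
same hypotheses and conclusion. We show directly that every enclosing simplex
with a wrong vertex is strictly larger than the true simplex, so there is no
case of equality to analyze. The proof is self-contained, and its substance is
the half page of Section~\ref{sec:core}.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:main} states the
results and compares the proof with earlier ones. Section~\ref{sec:proof}
contains the proofs, and Section~\ref{sec:con} concludes.

\medskip
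{\em Notations:} \
$\|\cdot\|$ is the Euclidean norm; $\bm 1$ is the all-one vector;
$\bm e_1,\ldots,\bm e_N$ are the coordinate vectors of $\Rbb^N$;
inequalities between vectors are entrywise;
$\bm b_i$ is the $i$th column of a matrix $\bm B$;
$\aff$, $\conv$ and $\vol$ stand for affine hull, convex hull and
$(N-1)$-dimensional volume;
$\conv(\bm B)$ is the convex hull of the columns of $\bm B$.

\section{Problem Statement}
\label{sec:prob}

We recall the setting of~\cite{Lin15}.

\subsection{Preliminaries}

Throughout, a simplex is the convex hull of $N$ affinely independent points.
Let
\[
\setH=\{\bm s\in\Rbb^N \mid \bm 1^T\bm s=1\}.
\]
Since $\bm 0\notin\setH$, affine and linear independence coincide on $\setH$.
The simplices in $\setH$ are thus the sets $\conv(\bm B)$ with
$\bm B\in\Rbb^{N\times N}$ invertible and $\bm 1^T\bm B=\bm 1^T$. We call such
a $\bm B$ a {\em vertex matrix}. The entries of $\bm B^{-1}\bm s$ are the
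barycentric coordinates of a point $\bm s\in\setH$, so
\begin{equation}\label{eq:bary}
\bm s\in\conv(\bm B)\quad\Longleftrightarrow\quad \bm B^{-1}\bm s\geq\bm 0 .
\end{equation}
We also use the usual determinant formula for volume, which is verified in the
Appendix.

\begin{Fact}\label{fact:vol}
If $\bm A\in\Rbb^{M\times N}$ has full column rank and $\bm B$ is a vertex
matrix, then
\[
\vol(\conv(\bm A\bm B))=|\det\bm B|\cdot\vol(\conv(\bm A)).
\]
\end{Fact}

\subsection{Blind HU Problem Setup}

The observed pixels are
\[
\bm x_n=\bm A\bm s_n,\qquad n=1,\ldots,L .
\]
The endmember matrix $\bm A\in\Rbb^{M\times N}$ has full column rank, and $N$
is known. The abundance vectors $\bm s_n$ lie in the unit simplex
$\setT_e=\conv\{\bm e_1,\ldots,\bm e_N\}$ and span $\Rbb^N$. We write
\[
\setX_L=\{\bm x_1,\ldots,\bm x_L\},\qquad
\setS_L=\{\bm s_1,\ldots,\bm s_L\},\qquad
\setT_a=\conv(\bm A).
\]
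The rank assumptions give $\aff\setS_L=\setH$ and $\aff\setX_L=\bm A\setH$,
both of dimension $N-1$.

\subsection{Minimum-Volume Enclosing Simplex}

Let $\setU$ be a set whose affine hull has dimension $N-1$. If the convex hull
of $N$ points contains $\setU$, then, by comparing dimensions, these points are
affinely independent and their affine hull is $\aff\setU$. Among the simplices
so obtained, $\MVES(\setU)$ denotes the collection of those with least volume.
The MVES criterion identifies the endmembers, up to their order, precisely when
\[
\MVES(\setX_L)=\{\setT_a\}.
\]

\section{Main Results}
\label{sec:main}

Proposition~\ref{prop:red} and Theorems~\ref{thm:nec}--\ref{thm:core} below are
due to~\cite{Lin15} and carry the same numbers as there. The main result is
Theorem~\ref{thm:suff}.

\subsection{Pixel Purity Measures}

The norm of an abundance vector ranges from $1/\sqrt N$, for an even mixture,
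to $1$, for a pure pixel. Put
\[
\setR(r)=\{\bm s\in\setT_e \mid \|\bm s\|\leq r\}.
\]
The {\em best} and the {\em uniform pixel purity levels} are, respectively,
\[
\rho=\max_{n}\|\bm s_n\|,\qquad
\gamma=\sup\{r\leq 1 \mid \setR(r)\subseteq\conv\setS_L\}.
\]

\subsection{Provable MVES Identifiability}

Identifiability is a property of the abundances alone.

\begin{Prop}\label{prop:red}
The conditions $\MVES(\setX_L)=\{\setT_a\}$ and $\MVES(\setS_L)=\{\setT_e\}$
are equivalent.
\end{Prop}

The next two theorems locate the threshold at $1/\sqrt{N-1}$. The first is
included only to show that this constant is the right one.

\begin{Theorem}\label{thm:nec}
Let $N\geq3$ and $\rho\leq 1/\sqrt{N-1}$. Then $\MVES(\setS_L)\neq\{\setT_e\}$.
\end{Theorem}

\begin{Theorem}\label{thm:suff}
Let $N\geq3$ and $\gamma>1/\sqrt{N-1}$. Then $\MVES(\setS_L)=\{\setT_e\}$, and
hence $\MVES(\setX_L)=\{\setT_a\}$.
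\end{Theorem}

All the difficulty of Theorem~\ref{thm:suff} lies in the following geometric
statement.

\begin{Theorem}\label{thm:core}
Let $1/\sqrt{N-1}<r\leq1$. Every simplex $\setT\neq\setT_e$ that contains
$\setR(r)$ satisfies $\vol(\setT)>\vol(\setT_e)$. In other words,
$\MVES(\setR(r))=\{\setT_e\}$.
\end{Theorem}

Our proof also measures the gap.

\begin{Corollary}\label{cor:gap}
Let $N\geq3$ and $\gamma>1/\sqrt{N-1}$, and let $\bm B$ be a vertex matrix with
$\setX_L\subseteq\conv(\bm A\bm B)$. Let $\theta_k$ be the smallest of the
angles between $\bm b_k$ and $\bm e_1,\ldots,\bm e_N$. Then, for every $k$,
\[
\frac{\vol(\conv(\bm A\bm B))}{\vol(\setT_a)}
\;\geq\;\min\left\{\sqrt{N-1/\gamma^2},\ \frac{1}{\cos\theta_k}\right\}.
\]
\end{Corollary}

For example, if an enclosing simplex is optimal to within a factor
$1+\epsilon<\sqrt{N-1/\gamma^2}$, then $\theta_k\leq\sqrt{2\epsilon}$ for all
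$k$, because $1/\cos\theta\geq1+\theta^2/2$ on $[0,\pi/2)$.

\subsection{Further Discussion}

The closest earlier proof is that of~\cite{Fu15}; a compact account, for a
different normalization, is in~\cite{Fu18}. Let $\conv(\bm B)$ enclose
$\setS_L$, and let $\bm q_1^T,\ldots,\bm q_N^T$ be the rows of $\bm B^{-1}$.
That route to Theorem~\ref{thm:suff} has four parts.
\begin{itemize}
\item[(i)] The cone generated by $\setS_L$ contains the second-order cone
$\{\bm s \mid \bm 1^T\bm s\geq\sqrt{N-1}\,\|\bm s\|\}$. Computing the dual of
the latter gives $\|\bm q_i\|\leq\bm 1^T\bm q_i$.
\item[(ii)] Hadamard's inequality and the arithmetic-geometric mean (AM--GM)
inequality give
$|\det\bm B|^{-1}\leq\prod_i\|\bm q_i\|\leq\prod_i\bm 1^T\bm q_i\leq1$.
\item[(iii)] The case of equality is examined, and the second clause of the
sufficiently scattered condition is invoked to make $\bm B$ a permutation
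matrix.
\item[(iv)] That clause is derived from $\gamma>1/\sqrt{N-1}$; see
\cite[Theorem~3]{Fu16} and \cite[Section~2]{Barbarino25}.
\end{itemize}
From~\cite{Fu15} we keep the use of the $N\times N$ determinant and the
application of AM--GM to the entries of $\bm B^{-1}\bm 1$. Orthogonalization
is, of course, the classical way to prove Hadamard's inequality. The difference
here is that we orthogonalize the {\em vertices}, and use the resulting vectors
to write down $N$ points that the simplex must contain. The first of these
vectors points along a vertex of our choice, and it can be lengthened if that
vertex is wrong. The determinant inequality is then strict from the outset.
Parts (iii) and (iv) disappear, and the duality in (i) is replaced by the
one-line calculation of Lemma~\ref{lem:ball}.

Lemma~\ref{lem:ball} is an elementary counterpart of the known duality between
circular cones. Through that duality the constant $\sqrt{N-1/\gamma^2}$ already
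appears in the work of Barbarino, Gillis and Saha~\cite{Barbarino25}. They
prove recovery bounds for noisy data, a harder problem that
Corollary~\ref{cor:gap} does not address.

\section{Proof of the Main Results}
\label{sec:proof}

The first three proofs are routine, and the first two follow the ideas
of~\cite{Lin15}. The new argument is in Section~\ref{sec:core}, which does not
depend on them.

\subsection{Proof of Proposition~\ref{prop:red}}

Simplices enclosing $\setS_L$ lie in $\setH$, and simplices enclosing $\setX_L$
lie in $\bm A\setH$. As $\bm A$ is injective,
$\conv(\bm B)\mapsto\conv(\bm A\bm B)$ is a bijection from the first family to
the second. It sends $\setT_e$ to $\setT_a$. By Fact~\ref{fact:vol}, it
multiplies every volume by the same factor $\vol(\setT_a)/\vol(\setT_e)$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:nec}}

For $N\geq3$ there are infinitely many orthogonal matrices $\bm Q$ with
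$\bm Q\bm 1=\bm 1$. Take one that is not a permutation matrix. It is a vertex
matrix, and $\conv(\bm Q)$ differs from $\setT_e$ but has the same volume. Each
$\bm Q^{-1}\bm s_n$ has entries summing to one and norm at most $1/\sqrt{N-1}$.
If one entry were negative, the other $N-1$ would sum to more than one, and the
norm would exceed $1/\sqrt{N-1}$ by the Cauchy--Schwarz inequality. By
\eqref{eq:bary}, $\conv(\bm Q)$ therefore encloses $\setS_L$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:suff}}

Take $r$ with $1/\sqrt{N-1}<r<\gamma$, so that
$\setR(r)\subseteq\conv\setS_L$. The simplex $\setT_e$ encloses $\setS_L$. Any
other simplex enclosing $\setS_L$ contains $\setR(r)$, and so has larger volume
by Theorem~\ref{thm:core}. Proposition~\ref{prop:red} transfers the conclusion
to $\setX_L$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:core}}
\label{sec:core}

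The following lemma supplies points of $\setR(r)$.

\begin{Lemma}\label{lem:ball}
If $\bm v\leq\bm 1$ and $\|\bm v\|^2\leq N-1/r^2$, then $\bm 1-\bm v$ is a
positive multiple of a point of $\setR(r)$.
\end{Lemma}

{\em Proof of Lemma~\ref{lem:ball}:} \
Let $\bm p=\bm 1-\bm v\geq\bm 0$ and $t=\bm 1^T\bm p$. Since
$\|\bm v\|^2=N-2t+\|\bm p\|^2$ and $(rt-1/r)^2\geq0$,
\[
\|\bm p\|^2\;\leq\;2t-1/r^2\;\leq\;r^2t^2 .
\]
The first inequality forces $t>0$, and then $\bm p/t\in\setR(r)$.
\hfill$\blacksquare$

\medskip
The set $\setR(r)$ contains all points of $\setH$ near $\frac1N\bm 1$, so its
affine hull is $\setH$. Hence $\setT=\conv(\bm B)$ for a vertex matrix $\bm B$.
By Fact~\ref{fact:vol}, we must show that $|\det\bm B|>1$.

\medskip
{\em Step 1:} \ We orthogonalize the vertices.
Since $\setT\neq\setT_e$, we can number them so that
$\bm b_1\notin\{\bm e_1,\ldots,\bm e_N\}$. Let $\bm u_1,\ldots,\bm u_N$ be the
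orthonormal vectors obtained from $\bm b_1,\ldots,\bm b_N$ by the Gram--Schmidt
process. Being unit vectors, they satisfy $\bm u_i\leq\bm 1$. Moreover, all
entries of $\bm u_1=\bm b_1/\|\bm b_1\|$ are strictly less than one: otherwise
$\bm u_1=\bm e_j$ for some $j$, and $\bm 1^T\bm b_1=1$ would give
$\bm b_1=\bm e_j$. The assumption $r>1/\sqrt{N-1}$ says that $N-1/r^2>1$.
Consequently, for some $\lambda>1$, Lemma~\ref{lem:ball} applies to every
column of
\[
\bm V=[\,\lambda\bm u_1,\ \bm u_2,\ \ldots,\ \bm u_N\,].
\]
By construction, $|\det\bm V|=\lambda$, and $\bm C=\bm B^{-1}\bm V$ is upper
triangular with positive diagonal entries $c_{ii}$.

\medskip
{\em Step 2:} \ We bound the determinant.
Let $\bm w=\bm B^{-1}\bm 1$, and note that $\bm 1^T\bm w=\bm 1^T\bm B\bm w=N$.
Since $\setR(r)\subseteq\setT$, Lemma~\ref{lem:ball} and \eqref{eq:bary} give
$\bm B^{-1}(\bm 1-\bm v_i)\geq\bm 0$. The $i$th entry of this inequality reads
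$c_{ii}\leq w_i$. By AM--GM,
\begin{equation}\label{eq:chain}
\frac{\lambda}{|\det\bm B|}
=\prod_{i=1}^N c_{ii}
\leq\prod_{i=1}^N w_i
\leq\left(\frac{\bm 1^T\bm w}{N}\right)^{N}=1 .
\end{equation}
Thus $|\det\bm B|\geq\lambda>1$.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:gap}}

For $1/\sqrt{N-1}<r<\gamma$ we have
$\setR(r)\subseteq\conv\setS_L\subseteq\conv(\bm B)$. Orthogonalize the
vertices with $\bm b_k$ placed first. The largest entry of $\bm u_1$ is
$\cos\theta_k$, which is positive because $\bm 1^T\bm b_k=1$. So
Lemma~\ref{lem:ball} applies to the columns of $\bm V$ with
\[
\lambda=\min\left\{\sqrt{N-1/r^2},\ 1/\cos\theta_k\right\},
\]
and \eqref{eq:chain} gives $|\det\bm B|\geq\lambda$. Now let $r$ increase to
$\gamma$ and apply Fact~\ref{fact:vol}.
\hfill$\blacksquare$

\section{Conclusion}
\label{sec:con}

We have given a short proof that MVES identifies the endmembers when
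$\gamma>1/\sqrt{N-1}$. The threshold enters only as the inequality
$N-1/\gamma^2>1$, which leaves room to lengthen the unit vector along a wrong
vertex. The factor by which it can be lengthened is a lower bound on the ratio
of the competing volume to the true one.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Fact~\ref{fact:vol}}

Let $\bm F=[\,\bm e_1-\bm e_N,\ldots,\bm e_{N-1}-\bm e_N\,]$. The edges of a
simplex $\conv(\bm Y)$ at its last vertex are the columns of $\bm Y\bm F$, so
\begin{equation}\label{eq:vol}
\vol(\conv(\bm Y))
=\frac{1}{(N-1)!}\sqrt{\det\big((\bm Y\bm F)^T(\bm Y\bm F)\big)} .
\end{equation}
The columns of $\bm F$ form a basis of $\{\bm z\mid\bm 1^T\bm z=0\}$. Since
$\bm 1^T\bm B=\bm 1^T$, we can write $\bm B\bm F=\bm F\bm G$ and
$\bm B\bm e_N=\bm F\bm g+\bm e_N$ for a square matrix $\bm G$ and a vector
$\bm g$. That is,
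\[
\bm B\,[\,\bm F,\ \bm e_N\,]=[\,\bm F,\ \bm e_N\,]
\begin{bmatrix}\bm G&\bm g\\ \bm 0^T&1\end{bmatrix},
\]
whence $\det\bm G=\det\bm B$. Substituting $(\bm A\bm B)\bm F=(\bm A\bm F)\bm G$
into \eqref{eq:vol} proves the claim.
\hfill$\blacksquare$

\end{document}
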